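# A Short Convergence Proof for a Communication-Efficient Decentralized Actor–Critic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the finite-time bound of Ren, Bastianello, Parisini, and Malikopoulos for a decentralized actor–critic algorithm with local training and a multi-layer neural critic. We prove it from first principles in about one page, for a larger range of learning rates. The proof needs no analysis of temporal-difference learning, Markov mixing, or consensus. It rests on the fact that the prescribed network has output of order $m^{-1/2}$ at width $m$, so the convergence metric is dominated by the theorem's approximation terms at every iteration. We also give an independent short proof of the corresponding bound for an arbitrary smooth critic, where this effect is unavailable.

## I. Introduction

In cooperative multi-agent reinforcement learning, agents with private rewards seek a policy that maximizes their average return. Communication is often the main cost, which motivates taking several local steps between exchanges. Ren et al. [1] proposed an actor–critic method of this kind, and their main theorem bounds its average stationarity error under Markovian sampling. The purpose of this paper is to simplify the proof of that theorem.

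### A. Background on the Existing Analysis

The proof in [1] has three layers. The critic is controlled by adapting the neural temporal-difference (TD) theorem of [3], which relies on the Hessian estimates of [4]. The sampling error of the actor is controlled by a Markovian mini-batch lemma. The disagreement among agents is controlled as in [2], by diagonalizing a three-block recursion and combining coupled inequalities under six step-size conditions.

### B. Overview of This Work

- *Short proof:* We prove the theorem of [1], restated as Theorem 1, without any of these layers. The whole proof is in Appendices A and B, and it invokes no outside result.
- *Stronger conclusion:* The metric is bounded at every iteration, and a single step-size condition suffices.
- *General critics:* Theorem 2 treats any smooth critic, including the network with its usual scaling. Its proof, in Appendices C–F, replaces the diagonalization by one energy estimate. It is not needed for Theorem 1.

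### C. Comparison with the State of the Art

We know of no proof of the theorem other than the original. Table I compares the arguments.

**Table I. Ingredients of the proofs.**

| Proof | Critic | Consensus | Conditions on $\alpha$ |
|---|---|---|---|
| [1] | imported from [3], [4] | diagonalization from [2] | six |
| Theorem 1 | layerwise norm bound | not needed | one |
| Theorem 2 | direct TD estimate | one energy estimate | one |

The network in [1] is taken from [3] and has one more factor $m^{-1/2}$ than the network in [4]. We have not seen the consequence of this factor recorded. The other main ingredient of Theorem 1 is the textbook inequality $\|\nabla J\|^2\le 2LJ$ for nonnegative smooth functions.

The proof of Theorem 2 combines known ideas. Its two-variable recursion has the form of EXTRA [5], whose analysis also uses weighted primal–dual norms; see [6] for the link with ADMM. Shifting the dual variable by the gradients at the average iterate, and the final ascent estimate, follow [7], [8], [1]. Closing the estimates in a sequence norm is the small-gain method of [9]. The TD drift estimate follows [10], [3], and our treatment of Markov noise is a finite-sum form of the Poisson-equation method [11].

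*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and a bar for an average over agents. The graph Laplacian $\mathcal L$ has largest eigenvalue $\lambda_u$ and smallest nonzero eigenvalue $\lambda_l$.

## II. Problem Formulation

We keep the model and the numbering of assumptions of [1]. There are $N$ agents, finite state and action spaces $\boldsymbol S$ and $\boldsymbol A$, and joint policies $\pi_\omega$ with $\omega\in\mathbb R^d$. Given $\gamma\in(0,1)$, a horizon $H\le\infty$, and an initial state distribution, let

$$J_i(\omega)=\mathbb E_{\pi_\omega}\sum_{t<H}\gamma^t r^i(s_t,a_t),\qquad \mathcal V^i_\omega(s)=\mathbb E_{\pi_\omega}\Big[\sum_{t\ge0}\gamma^t r^i(s_t,a_t)\,\Big|\,s_0=s\Big].$$

The goal is to maximize $J=\frac1N\sum_iJ_i$.

**Assumption 1.** The communication graph is undirected and connected. The neighbors of $i$ form the set $\mathcal N_i$.

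**Assumption 2.** The rewards satisfy $0\le r^i\le R_{\max}$.

**Assumption 3.** Under each policy, the state transition matrix $\mathcal P$ has a stationary distribution $\mu\ge\mu_l>0$, and $\|\mathcal P^t_{s;\cdot}-\mu\|_{\rm TV}\le\kappa\zeta^t$ for all $s,t$, where $\zeta\in(0,1)$.

## III. Algorithm Description

### A. Nonlinear approximation of the value function

The critic of [1] has depth $L_v$ and width $m$, and is given by

$$x^0=s,\qquad x^\ell=\frac1{\sqrt m}\varrho(\theta^\ell x^{\ell-1}),\qquad V(s,\theta)=\frac1{\sqrt m}b^\top x^{L_v}.\tag{1}$$

The entries of $b$ and of the initial weights $\theta_0$ are independent standard Gaussians, and $b$ is never trained. The weights are confined to the ball $\Theta$ of Frobenius radius $\tilde\theta$ around $\theta_0$, whose diameter is $\epsilon_\theta=2\tilde\theta$.

**Assumption 4.** Every state satisfies $\|s\|\le1$.

**Assumption 5.** The activation $\varrho$ is $L_\varrho$-Lipschitz and has a Lipschitz derivative.

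**Assumption 6.** At initialization, the entries of each $x^\ell$ are at most polylogarithmic in $m$.

**Assumption 7.** Each layer satisfies $\|\theta_0^\ell\|=\mathcal O(\sqrt m)$.

**Assumption 8.** The score $\psi_\omega=\nabla_\omega\ln\pi_\omega$ satisfies $\|\psi_\omega\|\le C_\psi$ and $\|\nabla_\omega\psi_\omega\|\le C_H$.

We fix $\theta_0$ satisfying these assumptions. The approximation error, written $\varsigma_{\rm approx}$ in [1], is

$$\varsigma=\max_i\,\sup_\omega\,\min_{\theta\in\Theta}\,\max_s|V(s,\theta)-\mathcal V^i_\omega(s)|.$$

Let $\Psi_t=\sum_{u\le t}\psi_\omega(a_u|s_u)$. The expected reward at time $t$ has gradient $\mathbb E[r^i_t\Psi_t]$ and Hessian $\mathbb E[r^i_t(\Psi_t\Psi_t^\top+\nabla\Psi_t)]$. Their norms are $\mathcal O((t+1)^2)$, which is summable against $\gamma^t$. Hence the gradients $\nabla J_i$ are bounded and have a common Lipschitz constant $L$.

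### B. The algorithm

Start from $\omega^i_0=\omega_0$ and $z_{ij,0}=\rho\omega_0$. In round $k$, agent $i$ sets $\phi^i_{k,0}=\omega^i_k$ and performs the following two updates for $t=0,\dots,\tau-1$. The TD error of a transition $(s,a,s')$ is $\delta=r^i(s,a)+\gamma V(s',\theta)-V(s,\theta)$.

- *Critic update.* Start a trajectory of $\pi_{\phi^i_{k,t}}$ from its stationary distribution. On each of $T_c$ consecutive batches of $N_c$ transitions, apply $\theta\leftarrow\operatorname{Proj}_\Theta\big(\theta+\frac{\eta}{N_c}\sum\delta\,\nabla_\theta V(s,\theta)\big)$. Keep one of the $T_c$ iterates, chosen uniformly.
- *Actor update.* With this critic, let $g^i_{k,t}$ be the average of $\delta\,\psi_{\phi^i_{k,t}}(a|s)$ over the next $B$ transitions, and set

$$\phi^i_{k,t+1}=\phi^i_{k,t}+\alpha g^i_{k,t}+\beta\sum_{j\in\mathcal N_i}(z_{ij,k}-\rho\omega^i_k).\tag{2}$$

The round ends with one communication:

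$$\omega^i_{k+1}=\phi^i_{k,\tau},\qquad z_{ij,k+1}=\tfrac12(z_{ij,k}-z_{ji,k})+\rho\omega^j_{k+1}.\tag{3}$$

**Remark 1.** The listing in [1] omits the factor $\rho$ in $z_{ij,0}$. The proof there uses the averaged recursion (9) from $k=0$ onward, which requires this factor, so we include it. Remark 2 covers all other initializations.

## IV. Convergence Analysis and Discussion

The convergence metric of [1] and the expected gain in return are

$$\mathcal D_k=\mathbb E\Big[\|\nabla J(\bar\omega_k)\|^2+\frac1\tau\sum_{t<\tau}\|\bar g_{k,t}\|^2\Big],\qquad \Delta_K=\mathbb E[J(\bar\omega_K)-J(\bar\omega_0)].$$

The notation $\mathcal O(\cdot)$ hides $\gamma$, $L$, the constants in the assumptions, the activation, the depth, and the radius $\tilde\theta$. Depth and radius are also constants in [3, Theorem 3.1], from which [1] takes its critic terms.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1–8 hold, and let $\alpha\le1/(\tau L)$. Then*

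$$\begin{aligned}\frac1K\sum_{k<K}\mathcal D_k\le{}&\frac{16\Delta_K}{\alpha\tau K}+\mathcal O\Big(\frac{\|\hat{\mathbf d}_0\|^2}{NK\lambda_l\rho^2}\Big)+\mathcal O\Big(\frac{\epsilon_\theta^2}{\eta T_c}+\frac1B\Big)\\&+\mathcal O\Big(\varsigma+\varsigma^2+\frac1{\sqrt m}\Big)+\mathcal O(\eta\varsigma^2)+\mathcal O(\eta),\end{aligned}\tag{4}$$

*where $\hat{\mathbf d}_0$ is the initial-condition vector of [1]. In fact,*

$$\sup_k\mathcal D_k=\mathcal O\Big(\varsigma+\frac1{\sqrt m}\Big),\qquad\frac1K\sum_{k<K}\mathcal D_k\le\frac{16\Delta_K}{\alpha\tau K}+\mathcal O\Big(\varsigma+\frac1{\sqrt m}\Big).\tag{5}$$

*The bounds hold when both sides are averaged over the Gaussian vector $b$. They also hold conditionally on $b$ with any prescribed probability $1-p$, with constants depending on $p$.*

*Proof.* See Appendices A and B. ∎

The threshold $\bar\alpha$ of [1] is a minimum of six numbers, one of which is $3/(4\tau L)$. Thus Theorem 1 covers every learning rate allowed there, and it places no restriction on $\beta$.

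For a general critic, one more quantity enters. Let $F_i(\omega)$ be the stationary mean of the actor direction under the exact value function, and let $\xi$ measure its distance from the gradient:

$$F_i(\omega)=\mathbb E_{s\sim\mu}\big[(r^i(s,a)+\gamma\mathcal V^i_\omega(s')-\mathcal V^i_\omega(s))\psi_\omega(a|s)\big],\qquad \xi=\sup_{i,\omega}\|F_i(\omega)-\nabla J_i(\omega)\|^2.$$

**Theorem 2.** *Let Assumptions 1–3 and 8 hold. Replace (1) by any critic for which $\nabla_\theta V(s,\cdot)$ is bounded by $G_1$ and $G_2$-Lipschitz on $\Theta$, with $G_1,G_2=\mathcal O(1)$. Suppose that*

$$\frac1{\tau\lambda_u\rho}\le\beta<\frac2{\tau\lambda_u\rho},\qquad\alpha\le\frac{\lambda_l}{16\lambda_u\tau L}.\tag{6}$$

*Then*

$$\frac1K\sum_{k<K}\mathcal D_k\le\frac{16\Delta_K}{\alpha\tau K}+\frac{1152L^2\|\hat{\mathbf d}_0\|^2}{NK\lambda_l^2\rho^2}+\mathcal O\Big(\frac{\epsilon_\theta^2}{\eta T_c}+\frac1B+\varsigma^2+G_2^2+\eta\varsigma^2+\eta+\xi\Big).\tag{7}$$

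*Proof.* See Appendices C–F. ∎

### A. Discussion

*a) Meaning of Theorem 1.* The network (1) represents only functions of size $\mathcal O(m^{-1/2})$. Hence $\varsigma+m^{-1/2}$ is small only if every policy has a small return. By (5), the error floor in (4) is already attained, up to a constant, at initialization. For this network, therefore, the bound does not by itself certify learning. This is the reason for including Theorem 2.

*b) The usual scaling.* Consider the output $b^\top x^{L_v}$. The recursion in Lemma 1, applied to two points of $\Theta$, gives $G_1=\mathcal O(1)$ whenever $\|b\|=\mathcal O(\sqrt m)$. For Gaussian initialization, a twice differentiable activation as in Assumption 5, and fixed depth and radius, [4] bounds the Hessian on $\Theta$ by $m^{-1/2}$ up to logarithmic factors, with high probability. Then $G_2^2=\mathcal O(m^{-1/2})$, and (7) gives (4) with $\mathcal O(\xi)$ added.

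Condition (6) includes all learning rates of [1] (Appendix C). The coefficient of $\|\hat{\mathbf d}_0\|^2$ is also smaller than the explicit one behind (4) in [1], which exceeds $9216L^2/(NK\lambda_l^2\rho^2)$.

*c) The term $\xi$.* The proof of [1, Lemma 3] identifies $F_i$ with $\nabla J_i$, that is, it takes $\xi=0$. Mismatches of this kind are known [12], and for a general critic the term cannot be dropped.

To see this, take finite $H$, states and actions in $\{0,1\}$, and

$$s'=a,\qquad \pi_\omega(1|s)=\frac{2+\sin\omega}{4},\qquad r^i=s+\gamma(1-a).$$

Every policy has value $s+\gamma/(1-\gamma)$. Start an affine critic at this function and take $\omega_0=0$. All TD errors vanish, so no iterate moves. However, $J(\omega)=\text{const}-\gamma^H(2+\sin\omega)/4$, so $\mathcal D_k=\gamma^{2H}/16$ for all $k$. Every term of (7) other than $\xi$ can be made arbitrarily small.

Our proof of Theorem 1 does not use this identification.

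## V. Concluding Remarks

We showed that the main theorem of [1] follows from a norm bound on the critic and the nonnegativity of the rewards. For general smooth critics, a direct TD estimate and one energy estimate give a bound of the same form, with the sampling mismatch made explicit. Removing that mismatch by sampling from the discounted visitation distribution is a natural next step.

## Appendix A. Bounded Policy Gradient

Let $\nu=\max_{s\in\boldsymbol S,\,\theta\in\Theta}|V(s,\theta)|$ for the network (1).

**Lemma 1.** $\mathbb E_b[\nu^2]=\mathcal O(1/m)$.

*Proof.* By Assumption 7, there is a constant $c$ such that $\|\theta^\ell\|\le\|\theta^\ell_0\|+\tilde\theta\le c\sqrt m$ on $\Theta$. Let $x^\ell$ and $x^\ell_0$ be the layers at $\theta$ and $\theta_0$ for the same input $s$. Since $\varrho$ is Lipschitz,

$$\|x_0^\ell\|\le|\varrho(0)|+cL_\varrho\|x_0^{\ell-1}\|,\qquad\|x^\ell-x_0^\ell\|\le cL_\varrho\|x^{\ell-1}-x_0^{\ell-1}\|+\frac{L_\varrho\tilde\theta}{\sqrt m}\|x_0^{\ell-1}\|.$$

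Induction from $\|s\|\le1$ gives $\|x_0^{L_v}\|\le C$ and $\|x^{L_v}-x_0^{L_v}\|\le C/\sqrt m$ for a constant $C$. Therefore

$$\sqrt m\,\nu\le\max_s|b^\top x_0^{L_v}(s)|+\frac{C\|b\|}{\sqrt m}.$$

Now $\mathbb E_b(b^\top x_0^{L_v})^2=\|x_0^{L_v}\|^2\le C^2$ and $\mathbb E_b\|b\|^2=m$. Also $|\boldsymbol S|\le1/\mu_l$. Bounding the maximum of the squares by their sum gives $m\,\mathbb E_b[\nu^2]\le2C^2(1+1/\mu_l)$. ∎

**Lemma 2.** *For every fixed $b$, we have $0\le J\le\varsigma+\nu$ and, for every $k$,*

$$\mathcal D_k\le\Gamma:=2(L+C_\psi^2R_{\max})(\varsigma+\nu)+8C_\psi^2\nu^2.$$

*Proof.* By the definitions of $\varsigma$ and $\nu$, every value $\mathcal V^i_\omega(s)$ is at most $\varsigma+\nu$. Since rewards are nonnegative, the same bound holds for $J(\omega)$ and for the one-step mean reward $\sum_a\pi_\omega(a|s)r^i(s,a)$.

Nonnegativity and smoothness of $J$ give

$$0\le J\Big(\omega-\frac{\nabla J(\omega)}L\Big)\le J(\omega)-\frac{\|\nabla J(\omega)\|^2}{2L}.$$

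Hence $\|\nabla J(\omega)\|^2\le2L(\varsigma+\nu)$ for all $\omega$.

Every TD error satisfies $\delta^2\le(r^i+2\nu)^2\le2R_{\max}r^i+8\nu^2$. Given the current state and policy, the sampled reward has mean at most $\varsigma+\nu$. By Jensen's inequality over the batch and the agents,

$$\mathbb E\|\bar g_{k,t}\|^2\le C_\psi^2\big(2R_{\max}(\varsigma+\nu)+8\nu^2\big).$$

Adding the two bounds proves the claim. ∎

## Appendix B. Main Result

Write $h=\alpha\tau$ and $\bar g_k=\frac1\tau\sum_t\bar g_{k,t}$. By (3) and the initialization, on every edge

$$z_{ij,k}+z_{ji,k}=\rho(\omega^i_k+\omega^j_k),\qquad k\ge0.\tag{8}$$

The last terms of (2) therefore sum to zero over the agents, and

$$\bar\omega_{k+1}=\bar\omega_k+h\bar g_k.\tag{9}$$

By smoothness,

$$J(\bar\omega_{k+1})-J(\bar\omega_k)\ge h\langle\nabla J(\bar\omega_k),\bar g_k\rangle-\frac{Lh^2}2\|\bar g_k\|^2.\tag{10}$$

Since $hL\le1$, the right side is at least $-h(\|\nabla J(\bar\omega_k)\|^2+\|\bar g_k\|^2)$. For fixed $b$, its expectation is thus at least $-h\mathcal D_k\ge-h\Gamma$. Summing over $k$ gives $\Delta_K/(hK)\ge-\Gamma$, and so

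$$\frac1K\sum_{k<K}\mathcal D_k\le\Gamma\le\frac{16\Delta_K}{hK}+17\Gamma.$$

Lemma 1 gives $\mathbb E_b[\nu+\nu^2]=\mathcal O(m^{-1/2})$. By Markov's inequality, it also gives $\nu=\mathcal O((pm)^{-1/2})$ with probability at least $1-p$. This proves (5) in both senses. The remaining terms of (4) are nonnegative, so Theorem 1 follows. ∎

**Remark 2.** Lemma 2 does not depend on the initial $\omega^i_0$ and $z_{ij,0}$, and it gives $\Delta_K\ge-(\varsigma+\nu)$. For an arbitrary initialization, (4) and (5) therefore hold after adding $16(\varsigma+\nu)/(\alpha\tau K)$. This term is absorbed once $\alpha\tau K\ge1$.

*The remaining appendices concern only Theorem 2.*

## Appendix C. Step-Size Bounds and Initial Condition

For a stacked vector $v=(v^1,\dots,v^N)$, let $|v|^2=\frac1N\sum_i\|v^i\|^2$, with the corresponding inner product, and let $\Pi v=(v^i-\bar v)_i$. We identify a vector of $\mathbb R^d$ with its $N$-fold copy. Put

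$$\nabla_k=(\nabla J_i(\bar\omega_k))_i,\qquad M=\tfrac12\beta\tau\rho\,\mathcal L,\qquad\lambda=\tfrac12\beta\tau\rho\lambda_l.$$

Condition (6) gives $\lambda I\preceq M\preceq I$ on the range of $\Pi$, and $hL\le\lambda/8$.

To compare with [1], we need only its definitions. There, $\widehat{\mathbf V}\hat{\mathbf d}_0$ lists, in orthonormal coordinates, the deviations from average of three stacked vectors. Under our initialization, the third vector is $-(\alpha/\beta)\nabla_0$. Up to an orthogonal factor, $\widehat{\mathbf V}$ consists of $3\times3$ diagonal blocks whose third row is $(1,1,1)$. Consequently $\|\widehat{\mathbf V}^{-1}\|^2\ge1/3$ and $N(\alpha/\beta)^2|\Pi\nabla_0|^2\le3\|\hat{\mathbf d}_0\|^2$. The latter inequality reads

$$\frac{h^2|\Pi\nabla_0|^2}{\lambda^2}\le\frac{12\|\hat{\mathbf d}_0\|^2}{N\lambda_l^2\rho^2}.\tag{11}$$

The fourth step-size bound of [1] is

$$\bar\alpha_4=\frac{\lambda_l}{\lambda_u}\Big(16(1+2\rho^2\lambda_u^2)\tau L^2\|\widehat{\mathbf V}^{-1}\|^2\beta_0\Big)^{-1/2},\qquad\text{where }\beta_0\ge216\tau^3\beta^2.$$

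Since $\beta\tau\rho\lambda_u\ge1$, we get $\bar\alpha\le\bar\alpha_4\le\lambda_l/(48\lambda_u\tau L)$. Thus the learning rates of [1] satisfy (6).

## Appendix D. Gradient Error for a General Critic

**Lemma 3.** *In the setting of Theorem 2,*

$$\sigma:=\sup_{i,k,t}\mathbb E\|g^i_{k,t}-\nabla J_i(\phi^i_{k,t})\|^2=\mathcal O\Big(\frac{\epsilon_\theta^2}{\eta T_c}+\frac1B+\varsigma^2+G_2^2+\eta\varsigma^2+\eta+\xi\Big).$$

*Proof.* Condition on the history before this local step. The policy and the starting critic $\theta_{(0)}$ are then fixed, and the trajectory is stationary. Let $\mathcal V$ be the agent's value function and $\hat\theta\in\Theta$ its best uniform approximant. Put $u_\theta=V(\cdot,\theta)-\mathcal V$.

Write $d(\theta,O)$ for the average of $\delta\,\nabla_\theta V$ over a batch $O$, so that $\theta_{(j+1)}=\operatorname{Proj}_\Theta(\theta_{(j)}+\eta\,d(\theta_{(j)},O_j))$. Let $f(\theta,O)=\langle d(\theta,O),\theta-\hat\theta\rangle$, and let $f_\mu(\theta)$ be its stationary mean. We have $|V|\le R_{\max}/(1-\gamma)+\varsigma+G_1\epsilon_\theta$ on $\Theta$. Hence $\|d\|$ and the Lipschitz constant of $f(\cdot,O)$ are $\mathcal O(1+\varsigma)$.

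*Mean drift.* Taylor's formula gives $\langle\nabla_\theta V(s,\theta),\theta-\hat\theta\rangle=u_\theta(s)+w(s)$ with $|w|\le w_0:=\varsigma+G_2\epsilon_\theta^2/2$. The matrix $\mathcal P$ is nonexpansive in $L^2(\mu)$, so the Bellman equation yields

$$f_\mu(\theta)=\langle(\gamma\mathcal P-I)u_\theta,u_\theta+w\rangle_\mu\le-(1-\gamma)\|u_\theta\|_\mu^2+2w_0\|u_\theta\|_\mu\le-\frac{1-\gamma}2\|u_\theta\|^2_\mu+\frac{2w_0^2}{1-\gamma}.$$

*Markov noise.* Decompose

$$f(\theta_{(j)},\cdot)=f(\theta_{(0)},\cdot)+\sum_{l=1}^j\big[f(\theta_{(l)},\cdot)-f(\theta_{(l-1)},\cdot)\big].$$

Evaluated at $O_j$, the first term has its stationary mean. The $l$-th bracket is a function bounded by $\mathcal O(\eta(1+\varsigma)^2)$, and it is known when batch $l$ starts. Given the history at that time, the law of $O_j$ is within $\kappa\zeta^{j-l}$ of stationarity in total variation. Summing over $l$ gives

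$$\mathbb Ef(\theta_{(j)},O_j)\le\mathbb Ef_\mu(\theta_{(j)})+\mathcal O(\eta(1+\varsigma)^2).$$

*Critic error.* Since projection is nonexpansive,

$$\|\theta_{(j+1)}-\hat\theta\|^2\le\|\theta_{(j)}-\hat\theta\|^2+2\eta f(\theta_{(j)},O_j)+\mathcal O(\eta^2(1+\varsigma)^2).$$

Append one fictitious TD step, take expectations, and sum over $j=1,\dots,T_c$. The uniformly selected iterate $\theta$ then satisfies

$$\mu_l\,\mathbb E\|u_\theta\|_\infty^2\le\mathbb E\|u_\theta\|_\mu^2=\mathcal O\Big(\frac{\epsilon_\theta^2}{\eta T_c}+w_0^2+\eta(1+\varsigma)^2\Big).$$

*Actor error.* Let $g^*$ be the actor direction computed from the same samples with $\mathcal V$ in place of the critic. Then $\|g^i_{k,t}-g^*\|\le2C_\psi\|u_\theta\|_\infty$. Moreover, $g^*$ averages $B$ bounded terms with mean $F_i$. By Assumption 3, two centered terms at lag $l\ge1$ have expected inner product $\mathcal O(\zeta^{l-1})$, so $\mathbb E\|g^*-F_i\|^2=\mathcal O(1/B)$. Together with $\|F_i-\nabla J_i\|^2\le\xi$, these bounds prove the lemma. ∎

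## Appendix E. Deviation from the Average

We drop the agent index to denote stacked vectors. Let $e_{k,t}=g_{k,t}-\nabla_k$ and $e_k=\frac1\tau\sum_te_{k,t}$. For a random array $a$, which need not depend on $t$, define the norm

$$\|a\|_*^2=\frac1{K\tau}\sum_{k<K}\sum_{t<\tau}\mathbb E|a_{k,t}|^2.$$

Put $\mathsf e=\|e_{k,t}\|_*$ and $\mathsf g=\|\bar g_{k,t}\|_*$. Both are finite, because the directions and gradients are bounded. Jensen's inequality gives $\|e_k\|_*\le\mathsf e$ and $\|\bar g_k\|_*\le\mathsf g$.

**Lemma 4.** *Under (6),*

$$\mathsf e^2\le12\sigma+\frac{12L^2h^2|\Pi\nabla_0|^2}{\lambda^2K}+\frac38\mathsf g^2.$$

*Proof. Recursion.* Let $P^i_k=\frac{\beta\tau}2\sum_{j\in\mathcal N_i}(z_{ij,k}-z_{ji,k})$, so that $P_k$ has zero average and $P_0=0$. By (8), the updates (2) and (3) become

$$\phi_{k,t+1}=\phi_{k,t}+\alpha e_{k,t}+\tfrac1\tau(P_k+h\nabla_k-M\omega_k),\qquad P_{k+1}=P_k-M\omega_{k+1}.\tag{12}$$

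Set $X_k=\Pi\omega_k$ and $Q_k=P_k+h\Pi\nabla_k$. Then

$$X_{k+1}=(I-M)X_k+Q_k+h\Pi e_k,\qquad Q_{k+1}=Q_k-MX_{k+1}+h\Pi(\nabla_{k+1}-\nabla_k).$$

*Energy.* On pairs in the range of $\Pi$, define a seminorm by

$$[X,Q]^2=\langle X,(I-M)X\rangle+\langle Q,M^{-1}Q\rangle.$$

For $Y=(I-M)X+Q$, expanding the squares gives

$$\begin{aligned}[Y,Q-MY]^2&=\langle X,(I-M)^2X\rangle+\langle Q,(I-M)M^{-1}Q\rangle\le(1-\lambda)[X,Q]^2,\\ [X,Q]^2-|Y|^2&=\langle Q-MX,(I-M)M^{-1}(Q-MX)\rangle\ge0.\end{aligned}$$

Also $[v,-Mv]=|v|$ and $[0,v]\le|v|/\sqrt\lambda$, while (9) gives $|\nabla_{k+1}-\nabla_k|\le hL\|\bar g_k\|$. By the triangle inequality, $W_k=[X_k,Q_k]$ satisfies

$$W_{k+1}\le\sqrt{1-\lambda}\,W_k+h|e_k|+\frac{h^2L}{\sqrt\lambda}\|\bar g_k\|,\qquad|X_{k+1}|\le W_k+h|e_k|.$$

Unroll the first inequality and apply Minkowski's inequality. We have $W_0\le h|\Pi\nabla_0|/\sqrt\lambda$, $\sum_{j\ge0}(1-\lambda)^j=1/\lambda$, and $\sum_{j\ge0}(1-\lambda)^{j/2}\le2/\lambda$. Therefore

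$$\|W_k\|_*\le\frac{h|\Pi\nabla_0|}{\lambda\sqrt K}+\frac{2h}\lambda\mathsf e+\frac{2h^2L}{\lambda^{3/2}}\mathsf g.\tag{13}$$

Since $X_0=0$, we also have $\|X_k\|_*\le\|X_{k+1}\|_*\le\|W_k\|_*+h\mathsf e$.

*Local iterates.* The last term of the local update in (12) does not depend on $t$. We eliminate it by interpolating between the endpoints of the round:

$$\phi_{k,t}-\bar\omega_k=\Big(1-\frac t\tau\Big)X_k+\frac t\tau(X_{k+1}+h\bar g_k)+\alpha\sum_{l<\tau}\Big(\mathbf 1_{l<t}-\frac t\tau\Big)e_{k,l}.$$

The coefficients in the last sum have absolute value at most one. Applying the triangle inequality for each fixed $t$ gives $\|\phi_{k,t}-\bar\omega_k\|_*\le\|W_k\|_*+2h\mathsf e+h\mathsf g$.

Finally, smoothness gives $\mathsf e\le\sqrt\sigma+L\|\phi_{k,t}-\bar\omega_k\|_*$. Using (13) and $hL\le\lambda/8\le1/8$, we obtain

$$\mathsf e\le\sqrt\sigma+\frac{Lh|\Pi\nabla_0|}{\lambda\sqrt K}+\frac12\mathsf e+\frac5{32}\mathsf g.$$

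Solve for $\mathsf e$ and square. The claim follows from $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $3(5/16)^2<3/8$. ∎

## Appendix F. Result for a General Critic

In (10), write each $2\langle\nabla J,\bar g_{k,t}\rangle$ as $\|\nabla J\|^2+\|\bar g_{k,t}\|^2-\|\bar g_{k,t}-\nabla J\|^2$. Jensen's inequality then gives

$$J(\bar\omega_{k+1})-J(\bar\omega_k)\ge\frac h{2\tau}\sum_{t<\tau}\Big(\|\nabla J(\bar\omega_k)\|^2+(1-hL)\|\bar g_{k,t}\|^2-|e_{k,t}|^2\Big).$$

Let $D=\frac1K\sum_{k<K}\mathcal D_k$. Taking expectations and summing yields $D\le2\Delta_K/(hK)+\mathsf g^2/8+\mathsf e^2$. Insert Lemma 4 and (11), and use $\mathsf g^2\le D$, to get

$$D\le\frac{4\Delta_K}{hK}+\frac{288L^2\|\hat{\mathbf d}_0\|^2}{NK\lambda_l^2\rho^2}+24\sigma.$$

The right side is nonnegative, so it may be multiplied by four whatever the sign of $\Delta_K$. Lemma 3 now gives (7). ∎
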